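# Detailed balance is typical for Lindblad operators with a given stationary state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider purely dissipative Lindblad operators $\mathcal L$ of an $N$-level system, with the Kossakowski matrix drawn uniformly at fixed trace under a single condition: a given faithful state $\sigma$ is stationary. We prove that detailed balance emerges without being imposed. With probability exponentially close to one, $\mathcal L$ lies within $C/N$ of one Davies generator, the one with Glauber rates, in the operator norm of the KMS inner product. The constant does not depend on $\sigma$, and the order $1/N$ is optimal for states of bounded condition number. With high probability the two evolutions stay close at all times. We determine the leading-order spectral density for every $\sigma$ and classify its limits. At low temperatures it is a universal triangle. We also find the leading asymptotics of the probability density of the stationary state of an unconstrained random Lindblad operator. Finally, for $r\ge2$ Gaussian jump operators, an unrestricted Hamiltonian and non-degenerate $\sigma$, stationarity enforces the detailed balance conditions up to an error $Cr^{-1/2}$, again with high probability.

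## 1. Introduction

A probability vector $\mathbf p$ is stationary for a Markov process with transition rates $W_{ij}$ (from $j$ to $i$) if

$$\sum_j(W_{ij}p_j-W_{ji}p_i)=0,\qquad i=1,\dots,N. \tag{1}$$

Detailed balance requires every term of this sum to vanish. It replaces $N-1$ conditions by $N(N-1)/2$, so it looks like an exceptional property.

The disparity is larger for quantum systems. A Lindblad operator has about $N^4$ parameters, and stationarity of a state $\sigma$ fixes only $N^2-1$ of them. Quantum detailed balance (QDB) [1,2] with respect to a generic $\sigma$ leaves only about $N^2$ parameters free. It is usually derived from a physical mechanism, namely weak coupling to a thermal bath [3].

Tarnowski, Chruściński, Denisov and Życzkowski [4] asked what a random generator obeying QDB looks like, and how its spectral density depends on $\sigma$. They imposed QDB on the jump operators and proposed random matrix models, which change with the degeneracy of $\sigma$. Their recent work [5] interpolates, for the maximally mixed state, between such generators and the unconstrained ensemble with its lemon-shaped spectrum [6,7]. In both works the degree of detailed balance is an input.

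In this paper we impose only the stationary state, and show that detailed balance is an output. Among purely dissipative generators with a given faithful stationary state, all but an exponentially small fraction of the volume lies near one explicit Davies generator (Theorem 1). Nothing is assumed about the degeneracies or the condition number of $\sigma$. This singles out a canonical generator for each state and gives one formula for the leading-order spectral density, valid for all states.

Unconstrained random channels of large rank are known to be close to the depolarizing channel, with a nearly maximally mixed fixed point [8]. Concentration is also known for Kraus operators with independent entries and a prescribed variance profile [9]. These results do not apply here. Prescribing a thermal stationary state means conditioning on an event of probability density $e^{-cN^4}$ (Theorem 3), and the entries are no longer independent.

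The first step of our argument follows the maximum entropy method of Barvinok and Hartigan [10]; see [11] for a related result on pure states with one constraint. Doğan, Leake and Ravichandran [12] extended that method to volumes of sections of the cone of positive $d\times d$ matrices. Their general theorem allows $m$ constraints with $m^3\ln d\ll d$, whereas here $m=d-1$. Our main technical result is a concentration inequality for such sections (Proposition 3).

Sections 2 and 3 introduce the Glauber generator and the quantum setting. Section 4 presents the results, and Section 5 lists open problems. Known tools are collected in Appendix A, and the proofs are given in Appendices B–E.

Throughout, $C$ and $c$ are positive absolute constants, and $N$ exceeds an absolute constant. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

## 2. Classical detailed balance and the Glauber rates

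Let $p_1\ge\dots\ge p_N>0$ be a probability vector. Define

$$a_{ij}=\frac{2p_i}{p_i+p_j},\qquad s_{ij}=\frac{2\sqrt{p_ip_j}}{p_i+p_j},\qquad c_{ij}=a_{ij}p_j,\qquad w_j=\frac1N\sum_{i=1}^Na_{ij}. \tag{2}$$

Since $c_{ij}=c_{ji}$, the rates $W_{ij}=a_{ij}/N$ obey detailed balance. They are the Glauber rates on the complete graph, known in the theory of glasses as the Barrat–Mézard model [13]. We shall often use $s_{ij}\le1$, $a_{ij}+a_{ji}=2$, and $a_{ij}\ge1$ for $i\le j$.

These rates are distinguished by a simple identity. Divide (1) by $p_i$ and sum over $i$. The result is $\sum W_{ij}p_j/p_i=\sum W_{ij}$, or equivalently

$$\sum_{i,j}W_{ij}=\sum_{i,j}\frac{W_{ij}}{a_{ij}}. \tag{3}$$

Thus independent exponential rates with equal means $1/N$, and those with the Glauber means $a_{ij}/N$, give the same ensemble once (1) is imposed. For the second choice, (1) already holds on average.

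## 3. Quantum detailed balance

Let $\sigma=\sum_ip_i|i\rangle\langle i|$ and $E_{ij}=|i\rangle\langle j|$. As in [4,5], a Kossakowski matrix $K\ge0$ of size $N^2$ and a Hamiltonian $H$ define

$$\Phi(\rho)=\sum K_{ij,kl}E_{ij}\rho E_{kl}^\dagger,\qquad \mathcal L(\rho)=-i[H,\rho]+\Phi(\rho)-\tfrac12\{R,\rho\},\qquad R=\Phi^\ddagger(\mathbb 1), \tag{4}$$

where $\ddagger$ denotes the dual map. We call $\mathcal L$ purely dissipative if $H=0$.

**Definition 1.** The operator $\mathcal L$ obeys QDB with respect to $\sigma$ if it can be written as $-i[H,\cdot]+\mathcal L_D$, where $[H,\sigma]=0$ and $\mathcal L_D^\ddagger$ is Hermitian for the product $\operatorname{Tr}(\sigma A^\dagger B)$. The weaker KMS version [14] uses the product $\operatorname{Tr}(\sigma^{1/2}A^\dagger\sigma^{1/2}B)$ instead.

For a linear map $\Psi$ put

$$\widehat\Psi(x)=\sigma^{-1/4}\,\Psi(\sigma^{1/4}x\sigma^{1/4})\,\sigma^{-1/4},\qquad \|\Psi\|_\sigma=\max_{\|x\|_2=1}\|\widehat\Psi(x)\|_2 .$$

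This is the operator norm of $\Psi^\ddagger$ for the KMS product. The maps $\Psi$ and $\widehat\Psi$ have the same spectrum, and KMS symmetry means that $\widehat\Psi$ is Hermitian.

**Definition 2.** The Glauber generator of $\sigma$ is

$$\mathcal L_\sigma(\rho)=\Phi_\sigma(\rho)-\tfrac12\{w,\rho\},\qquad \Phi_\sigma(\rho)=\frac1N\sum_{i,j}a_{ij}E_{ij}\rho E_{ij}^\dagger,\qquad w=\operatorname{Diag}[w_1,\dots,w_N].$$

It is a Davies generator and obeys QDB in both senses. The Hermitian operator $D=-\widehat{\mathcal L}_\sigma$ acts as

$$(Dx)_{jk}=\tfrac12(w_j+w_k)x_{jk}-\frac{\delta_{jk}}N\sum_ls_{jl}x_{ll}. \tag{5}$$

**Proposition 1.** The kernel of $D$ is spanned by $\sqrt\sigma$. The other eigenvalues $\gamma_1\le\dots\le\gamma_{N^2-1}$ satisfy $\sqrt k/(4N)\le\gamma_k\le3$.

*Proof.* The upper bound follows from (5). Writing $x_{jj}=\sqrt{p_j}f_j$, we have

$$\langle x,Dx\rangle=\frac12\sum_{j\ne k}(w_j+w_k)|x_{jk}|^2+\frac1N\sum_{i<j}c_{ij}|f_i-f_j|^2 .$$

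Here $w_j\ge j/N$, and $c_{ij}\ge p_j$ for $i<j$. If the upper left $n\times n$ corner of $x$ vanishes, the form is therefore at least $n\|x\|_2^2/(2N)$. The min–max principle gives $\gamma_{n^2}\ge n/(2N)$. Take $n=\lfloor\sqrt k\rfloor$. ∎

## 4. Random Lindblad operators with a given stationary state

### 4.1. The flat ensemble

The lemon ensemble is defined by $H=0$ and $K=NGG^\dagger/\operatorname{Tr}GG^\dagger$, with $G$ a square complex Ginibre matrix. This is the uniform measure on $\{K\ge0,\ \operatorname{Tr}K=N\}$. The *flat ensemble with stationary state $\sigma$* is given by $H=0$ and the uniform measure on the convex body

$$\mathcal B_\sigma=\{K\ge0:\ \operatorname{Tr}K=N,\ \mathcal L(\sigma)=0\}.$$

**Theorem 1.** Let $\sigma$ be any faithful state, and draw $\mathcal L$ from the flat ensemble. With probability at least $1-e^{-N}$,

$$\|\mathcal L-\mathcal L_\sigma\|_\sigma\le\frac CN,\qquad \max_\rho\|\mathcal L(\rho)-\mathcal L_\sigma(\rho)\|_1\le\frac C{\sqrt N}, \tag{6}$$

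where the maximum is over all states. With the same probability, every $\mathcal L'$ obeying QDB with respect to $\sigma$, in either sense, satisfies

$$\|\mathcal L-\mathcal L'\|_\sigma\ge\frac cN\sqrt{p_N/p_1}. \tag{7}$$

At low temperatures the slowest rates of $\mathcal L_\sigma$ can themselves be of order $1/N$, so (6) alone does not control long times. The next theorem does.

**Theorem 2.** In the setting of Theorem 1, with probability at least $1-e^{-\sqrt N}$,

$$\sup_{t\ge0}\|e^{t\mathcal L}-e^{t\mathcal L_\sigma}\|_\sigma\le CN^{-1/4},$$

and every eigenvalue $\ell$ of $\mathcal L$ satisfies $|\operatorname{Im}\ell|\le CN^{-1/4}|\operatorname{Re}\ell|$.

Both theorems are proved in Appendix C.

**Remark 1.** Superdecoherence [7] turns $\mathcal L$ into the Kolmogorov operator with rates $W_{ij}=K_{ij,ij}$. By (18) below, with probability at least $1-1/N$, all these rates equal $a_{ij}/N$ up to a relative error $C\sqrt{\ln N}/N$.

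### 4.2. Spectral densities

**Corollary 1.** Whenever (6) holds, the eigenvalues of $\mathcal L$ can be labelled $\ell_{jk}$ so that

$$\frac1{N^2}\sum_{j,k=1}^N\Big|\ell_{jk}+\frac{w_j+w_k}2\Big|^2\le\frac C{N^2}. \tag{8}$$

*Proof.* By (5) and (6), the Hilbert–Schmidt distance between $\widehat{\mathcal L}$ and the Hermitian map $x\mapsto-\frac12\{w,x\}$ is at most $C+1$. Apply Kahan's inequality (A5). ∎

The spectral density is therefore asymptotically the distribution $\mu_\sigma$ of the real numbers $-(w_j+w_k)/2$. Three cases illustrate this.

**(i) High temperature.** Let $p_j\propto e^{-\beta E_j}$, where the energies lie in $[0,1]$ and have a limiting distribution with mean $\bar E$. Then

$$w_j=1+\frac1N\sum_i\tanh\frac{\beta(E_j-E_i)}2 .$$

For $N^{-1}\ll\beta\ll1$, the distribution of $4(\ell+1)/\beta$ converges to that of $2\bar E-E-E'$, with $E,E'$ independent energies. So the spectrum becomes real, on the scale of its own width, as soon as $\beta\gg1/N$.

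**(ii) Random stationary state.** If $\sigma$ is drawn from the Hilbert–Schmidt measure, the numbers $x=Np_j$ follow the Marchenko–Pastur law on $[0,4]$. Its Stieltjes transform gives $w=2+x-\sqrt{x^2+4x}$ in the limit.

**(iii) Low temperature.** Suppose that, for each fixed $t$, the fraction of pairs with $|\ln(p_i/p_j)|\le t$ tends to zero. By the central limit theorem this holds, for example, for tensor powers of any faithful state that is not maximally mixed. Then $N^{-1}\sum_j|w_j-2j/N|\to0$, and the limiting density is the universal triangle

$$\varrho(\ell)=1-|\ell+1|,\qquad -2\le\ell\le0. \tag{9}$$

The triangle is the extreme member of the family of all limits.

**Proposition 2.** The limits of $\mu_\sigma$ as $N\to\infty$ are exactly the laws of $-(\xi+\xi')/2$, where $\xi,\xi'$ are independent, identically distributed, and satisfy $\mathbb Ef(\xi)\le\frac12\int_0^2f(x)\,dx$ for all convex $f$.

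*Proof.* We use the classical description of mean scores in the Bradley–Terry model [15]. In the variables $\eta_j=-\ln p_j$, the vector $(w_j)$ is the gradient of $N^{-1}\ln\prod_{i,j}(e^{\eta_i}+e^{\eta_j})$. The closure of the range of this gradient is the rescaled Newton polytope of the product. That polytope consists of the vectors majorized by $((2j-1)/N)_{j=1}^N$.

Majorization gives the stated inequality in the limit. Conversely, if $\xi$ satisfies the inequality, the averages of its quantile function over $N$ equal intervals form such a vector. ∎

### 4.3. Conditioning the unconstrained ensemble

One may instead draw $\mathcal L$ from the lemon ensemble and condition on its stationary state. The resulting law differs from the flat one by a Jacobian, but the conclusion is the same.

**Theorem 3.** In the lemon ensemble, the conditional law of $K$ given the stationary state $\sigma$ is the uniform measure on $\mathcal B_\sigma$, weighted by the modulus of the product of the non-zero eigenvalues of $\mathcal L$. For every faithful $\sigma$, the bounds (6) and (8) hold under this law with probability at least $1-e^{-N}$.

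The density of the stationary state with respect to the Hilbert–Schmidt volume is

$$\mathcal P(\sigma)=e^{O(N^2\ln N)}\prod_{j,k=1}^N\frac{s_{jk}^{\,N^2}}{p_j+p_k}, \tag{10}$$

uniformly in $\sigma$.

The proof is given in Appendix D. For a thermal state with bounded energies and fixed $\beta$, formula (10) reads

$$\ln\mathcal P(\sigma)=-N^2\sum_{j,k}\ln\cosh\frac{\beta(E_j-E_k)}2+O(N^2\ln N).$$

### 4.4. Hamiltonian part and arbitrary rank

Now let $\Phi(\rho)=\sum_{\alpha=1}^rL_\alpha\rho L_\alpha^\dagger$, where the $L_\alpha$ have independent centered complex Gaussian entries of variance $1/(rN)$. Give $H$ the Lebesgue measure, and impose stationarity by the factor $\delta(\mathcal L(\sigma))$.

The elements of $H$ between different eigenspaces of $\sigma$ are then determined by the jump operators. Integrating them out leaves the Gaussian law conditioned on $\mathcal L(\sigma)_{jk}=0$ for the pairs with $p_j=p_k$; these conditions do not involve $H$. The remaining elements of $H$ may be chosen arbitrarily.

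**Theorem 4.** Let $\sigma$ be faithful. Suppose that either $\sigma$ is non-degenerate and $r\ge2$, or $r=N^2$. With probability at least $1-e^{-N}$,

$$\|\Phi-\Phi_\sigma\|_\sigma+\|R-w\|+\|[H,\sigma]\|_1\le\frac C{\sqrt r}, \tag{11}$$

and the Hermitian part of $\widehat{\mathcal L}$ is within $C/\sqrt r$ of $\widehat{\mathcal L}_\sigma$ in operator norm.

The proof is given in Appendix E. If the left side of (11) vanished, QDB would hold exactly. For non-degenerate $\sigma$, a number of jump operators independent of $N$ thus suffices for any prescribed accuracy in (11).

## 5. Conclusions

In the ensembles studied here, prescribing the stationary state of a large system selects a reversible dynamics, with the Glauber rates. In the flat ensemble the spectral density is given to leading order by (8) for every faithful state. The degeneracies of $\sigma$, which govern the ensembles of [4], play no special role at this order.

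Several questions remain open:

- We have not determined the structure of the spectrum on the scale $1/N$. In particular, the deformation of the lemon at $\beta\sim1/N$ is unknown.
- Low ranks are covered only for an unrestricted Hamiltonian and non-degenerate $\sigma$.
- Our bounds concern the system alone. We make no claim in the diamond norm, which allows an entangled ancilla.
- It is natural to ask what survives for generators with a locality structure.

## Appendix A. Basic tools

**(A1) Log-concave densities.** Linear images of log-concave measures are log-concave. A log-concave density $q$ on $\mathbb R^n$ with mean $x_0$ and covariance $\Sigma$ satisfies

$$C^{-n}\le q(x_0)\sqrt{\det\Sigma}\le(\sup q)\sqrt{\det\Sigma}\le C^n .$$

This is the slicing theorem of Klartag and Lehec [16, Eqs. (5), (6)], combined with Fradelizi's bound $\sup q\le e^nq(x_0)$ [17].

**(A2) Wishart matrices.** For $B>0$, consider the density on positive $d\times d$ matrices equal to a constant times $(\det B)^{-d}e^{-\operatorname{Tr}B^{-1}Y}$. It is log-concave and has mean $dB$. For Hermitian $A$, the variance of $\operatorname{Tr}AY$ is $d\operatorname{Tr}(BABA)$.

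**(A3) Nets** [18, Chapter 4]. The unit sphere of $\mathbb R^n$ has an $\epsilon$-net of at most $(1+2/\epsilon)^n$ points. The norm of a matrix is at most twice its largest matrix element between points of a $1/4$-net. For a Hermitian matrix, diagonal elements suffice.

**(A4) Schur multipliers.** Let $g(\omega)=\int\check g(t)e^{it\omega}dt$ be a Schwartz function, and put $(g\circ A)_{jk}=g(\ln(p_k/p_j))A_{jk}$. Then $g\circ A=\int\check g(t)\sigma^{-it}A\sigma^{it}dt$. Hence $\|g\circ A\|\le\|\check g\|_{L^1}\|A\|$ for every $\sigma$.

**(A5) Kahan's inequality** [19]. If $A$ is Hermitian and $B$ is arbitrary, their eigenvalues can be paired so that $\sum|\alpha_i-\beta_i|^2\le2\|A-B\|_2^2$.

**(A6) Ginibre matrices.** Let $G_1,\dots,G_n$ be independent $N\times N$ complex Ginibre matrices with entries of variance $1/N$. The standard singular value estimate [18, Theorem 4.6.1] gives

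$$\mathbb E\Big\|\sum G_\alpha^\dagger G_\alpha-n\Big\|^{2N}\le(Cn)^N .$$

Let $b_\alpha$ be fixed $N\times N$ matrices with $\sum b_\alpha^\dagger b_\alpha\le1$ and $\sum b_\alpha b_\alpha^\dagger\le1$, and put $S=\sum b_\alpha\otimes G_\alpha$. Haagerup and Thorbjørnsen [20, Theorem 3.3] proved that $\mathbb Ee^{tS^\dagger S}\le e^{4t+4t^2/N}$ for $0\le t\le N/2$. Taking the trace at $t=N/2$ gives $\mathbb E\|S\|^{2N}\le C^N$.

## Appendix B. Concentration on central sections of the positive cone

**Proposition 3.** Let $d$ exceed an absolute constant, and let $A_1,\dots,A_m$ be orthonormal traceless Hermitian $d\times d$ matrices. Put $\Lambda=\sum A_k^2$ and $\lambda=\|\Lambda\|_2$. Assume $m\le d$ and $\lambda\le d^{3/4}$.

Let $Y$ have density proportional to $e^{-\operatorname{Tr}Y}$ on $\Omega=\{Y>0:\operatorname{Tr}A_kY=0\text{ for all }k\}$. Let $X$ be either $Y/d$ or $dY/\operatorname{Tr}Y$. For every matrix $\theta$ and every $u\ge1$, with probability at least $1-e^{-u}$,

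$$|\operatorname{Tr}\theta(X-\mathbb 1)|\le C\|\theta\|_2\,\frac{\lambda+\sqrt{du}+u}d. \tag{12}$$

*Proof.* We may take $\theta$ Hermitian with $\|\theta\|_2=1$. Write

$$Z=\operatorname{Tr}\theta(Y-d\mathbb 1),\qquad A(y)=\sum y_kA_k,\qquad \Gamma_{kl}(Y)=\operatorname{Re}\operatorname{Tr}(A_kA_lY).$$

We first obtain bounds that lose a factor $e^{Cd}$. We then remove this loss by integrating by parts.

*Step 1: a rough bound.* Let $\Theta<\mathbb 1$ and $B=(\mathbb 1-\Theta)^{-1}$. Let $q_B$ be the density of $(\operatorname{Tr}A_kY)_k$ under the unconstrained law (A2). Its covariance is $d\Sigma_B$, where $(\Sigma_B)_{kl}=\operatorname{Tr}(BA_kBA_l)$. The density $q_{\mathbb 1}$ is centered, so (A1) gives

$$\mathbb Ee^{\operatorname{Tr}\Theta Y}=(\det B)^d\frac{q_B(0)}{q_{\mathbb 1}(0)}\le C^d(\det B)^d(\det\Sigma_B)^{-1/2}. \tag{13}$$

For $\Theta=t\theta$ with $|t|\le1/2$, we have $\Sigma_B\ge4/9$ and $\ln\det B\le t\operatorname{Tr}\theta+t^2$. Hence there is an absolute $C_0$ such that

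$$\mathbb Ee^{tZ}\le e^{C_0d},\qquad |t|\le1/2. \tag{14}$$

*Step 2: a good set.* We claim that there are absolute constants $b,b'>0$ such that

$$\mathcal G=\{\|Y\|\le bd,\ \Gamma(Y)\ge b'd\}\quad\text{satisfies}\quad\mathbb P(\mathcal G^c)\le2e^{-2C_0d}. \tag{15}$$

Apply (14) to $\theta=|v\rangle\langle v|$, with $v$ in a net of $9^{2d}$ points. This gives $\mathbb P(\|Y\|>bd)\le e^{-2C_0d}$ for large $b$.

For the second condition, fix a unit vector $y$ and a large constant $t$. Put $Q=A(y)^2$, so that $\operatorname{Tr}Q=1$, and take $\Theta=-tQ$. Then $\det B\le(1+t)^{-1}$ and $\Sigma_B\ge(1+t)^{-2}$. Since $0\le\mathbb 1-B\le tQ$, we also have

$$z^T\Sigma_Bz\ge|z|^2-2t\operatorname{Tr}\big(QA(z)^2\big).$$

The subtracted form is non-negative and has trace $2t\operatorname{Tr}Q\Lambda\le2t\lambda$. So at most $4t\lambda$ eigenvalues of $\Sigma_B$ lie below $1/2$. For $d$ large in terms of $t$, it follows that

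$$(\det\Sigma_B)^{-1/2}\le2^{m/2}(1+t)^{4t\lambda}\le2^d.$$

By (13) and Markov's inequality, $\mathbb P(y^T\Gamma y\le d/t)\le(C/t)^d$, with $C$ independent of $t$.

If $\|Y\|\le bd$, the function $y\mapsto(y^T\Gamma y)^{1/2}=\|A(y)Y^{1/2}\|_2$ is $\sqrt{bd}$-Lipschitz. Take a net of mesh $1/(2\sqrt{bt})$, with at most $(6\sqrt{bt})^d$ points. The probability that $\|Y\|\le bd$ holds and $\Gamma\ge d/(4t)$ fails is then at most $(C\sqrt{b/t})^d$. A large absolute $t$ proves (15).

By (14), (15) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{tZ}1_{\mathcal G^c}\big]\le2,\qquad |t|\le1/4. \tag{16}$$

*Step 3: a tangent vector field.* For $Y>0$ define

$$V(Y)=\tfrac12\{\theta',Y\},\qquad\theta'=\theta-A(y),\qquad y=\Gamma^{-1}\big(\operatorname{Re}\operatorname{Tr}A_k\theta Y\big)_k .$$

This choice of $y=y(Y)$ ensures that $\operatorname{Tr}A_kV=0$ for all $k$. Hence $V$ is tangent to $\Omega$, and its divergence on $\Omega$ equals its divergence on the space of all Hermitian matrices.

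Differentiating $\operatorname{Tr}A_kV=0$ in a direction $U$ gives $\partial_Uy=\Gamma^{-1}(\operatorname{Re}\operatorname{Tr}A_k\theta'U)_k$. The map $U\mapsto\frac12\{\theta',U\}$ has trace $d\operatorname{Tr}\theta'=d\operatorname{Tr}\theta$. Therefore

$$\operatorname{div}V=d\operatorname{Tr}\theta-\mathcal E,\qquad \mathcal E=\frac12\sum_{k,l}(\Gamma^{-1})_{kl}\operatorname{Re}\operatorname{Tr}\theta'(A_kYA_l+YA_kA_l).$$

Suppose that $\|Y\|\le2bd$ and $\Gamma\ge b'd/2$. Then $|y|\le C$, $\|\theta'\|_2\le C$ and $\|V\|_2\le Cd$. Rotating the basis $A_k$ to diagonalize $\Gamma$ leaves $\Lambda$ unchanged, and shows that

$$0\le\sum(\Gamma^{-1})_{kl}A_kYA_l\le C\Lambda,\qquad 0\le\sum(\Gamma^{-1})_{kl}A_kA_l\le C\Lambda/d .$$

Thus $|\mathcal E|\le C\lambda$ in this region.

*Step 4: integration by parts.* Let $\chi$ be a product of piecewise linear cutoffs in $\|Y\|/d$ and in the least eigenvalue of $\Gamma/d$. Choose it equal to one on $\mathcal G$ and to zero outside the region just described. It is $C/d$-Lipschitz, so $|V\cdot\nabla\chi|\le C1_{\mathcal G^c}$ almost everywhere.

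The divergence of $\chi e^{tZ}e^{-\operatorname{Tr}Y}V$ integrates to zero over $\Omega$. To see that there is no boundary term, insert $\psi(\epsilon\ln\det Y)$, where $\psi$ is smooth, compactly supported and equal to one near zero. The field then has compact support in $\Omega$. Since $V\cdot\nabla\ln\det Y=\operatorname{Tr}\theta$ is constant, the extra term vanishes as $\epsilon\to0$.

On $\Omega$ we have $\operatorname{Tr}V=\operatorname{Tr}\theta Y$. We obtain

$$\mathbb E[\chi Ze^{tZ}]=\mathbb E\big[\chi e^{tZ}(t\operatorname{Tr}\theta V-\mathcal E)\big]+\mathbb E\big[e^{tZ}V\cdot\nabla\chi\big].$$

By (16), the function $\varphi(t)=\mathbb E\chi e^{tZ}$ satisfies $\varphi'\le C(dt+\lambda)\varphi+C$ on $[0,1/4]$. Gronwall's inequality and a second use of (16) give

$$\mathbb Ee^{tZ}\le Ce^{C(dt^2+\lambda t)},\qquad0\le t\le1/4 .$$

Markov's inequality at $t=\min(1/4,\sqrt{u/d})$, applied to $\pm\theta$, proves (12) for $X=Y/d$.

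Finally, $\operatorname{Tr}Y$ is a Gamma variable of shape $d^2-m$, independent of $X=dY/\operatorname{Tr}Y$. Hence

$$\mathbb E[Z\mid X]=(d-m/d)\operatorname{Tr}\theta(X-\mathbb 1)-(m/d)\operatorname{Tr}\theta .$$

By Jensen's inequality this variable obeys the same exponential bound as $Z$. Its last term is at most $\sqrt d$ in modulus, so (12) follows in this case too. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1. Reduction to a central section

Put $d=N^2$ and

$$X_{ij,kl}=\frac{NK_{ij,kl}}{\sqrt{a_{ij}a_{kl}}},\qquad\widetilde R=\sigma^{-1/2}\Phi(\sigma)\sigma^{-1/2}.$$

Substitution in (4) gives

$$\begin{gathered}\langle x,\widehat\Phi y\rangle=\frac1N\sum\sqrt{s_{ij}s_{kl}}\,X_{ij,kl}\,\bar x_{ik}y_{jl},\\ R_{jk}=\frac1N\sum_i\sqrt{a_{ij}a_{ik}}\,X_{ik,ij},\qquad\widetilde R_{jk}=\frac1N\sum_i\sqrt{a_{ij}a_{ik}}\,X_{ji,ki}.\end{gathered} \tag{17}$$

The point $X=\mathbb 1$ corresponds to $\mathcal L_\sigma$, and there $R=\widetilde R=w$. For $H=0$,

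$$\mathcal L(\sigma)_{jk}=-\frac{p_j+p_k}2\big(R_{jk}-s_{jk}\widetilde R_{jk}\big)=-\frac{p_j+p_k}{2N}\operatorname{Tr}T_{jk}X,$$

where

$$T_{jk}=\sum_i\sqrt{a_{ij}a_{ik}}\,\big(|ij\rangle\langle ik|-s_{jk}|ki\rangle\langle ji|\big).$$

These matrices are traceless and satisfy $T_{jk}^\dagger=T_{kj}$. Let $A_1,\dots,A_m$ be an orthonormal Hermitian basis of their span.

Stationarity implies (1), and hence (3), for $W_{ij}=K_{ij,ij}$. This remains true when $H\ne0$. Thus $\operatorname{Tr}X=N\operatorname{Tr}K$, and $\mathcal B_\sigma$ is mapped linearly onto

$$\{X\ge0:\ \operatorname{Tr}X=d,\ \operatorname{Tr}A_kX=0\text{ for all }k\}.$$

The uniform measure on this set is the law of $dY/\operatorname{Tr}Y$ in Proposition 3.

**Lemma 1.** For every faithful $\sigma$, $m=N^2-1$ and $\lambda\le CN\sqrt{\ln N}$.

*Proof.* The matrices $p_jT_{jj}$ are diagonal. Their Gram matrix is the Laplacian of the complete graph with weights $2c_{ij}^2$, so they span a space of dimension $N-1$. They contribute to $\Lambda$ a diagonal matrix with entries in $[0,1]$ and trace $N-1$. Its Hilbert–Schmidt norm is at most $\sqrt N$.

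The $T_{jk}$ with $j\ne k$ occupy disjoint sets of off-diagonal positions, and

$$\|T_{jk}\|_2^2=(1+s_{jk}^2)\,n_{jk},\qquad n_{jk}=\sum_ia_{ij}a_{ik}\ge\min(j,k).$$

They contribute $\sum_{j\ne k}T_{jk}T_{jk}^\dagger/\|T_{jk}\|_2^2$ to $\Lambda$. By the inequality $(U-U')(U-U')^\dagger\le2UU^\dagger+2U'U'^\dagger$, this is bounded by the diagonal matrix with entries $2(z_{ij}+z_{ji})$, where

$$z_{ij}=\sum_{k\ne j}\frac{a_{ij}a_{ik}}{n_{jk}} .$$

We have $\sum_iz_{ij}\le N$ and $z_{ij}\le4(N/j+1+\ln N)$. Hence $\sum z_{ij}^2\le CN^2\ln N$. ∎

Let $M$ be an operator on $\mathbb C^k$ whose matrix elements between unit vectors have the form $\operatorname{Tr}\theta(X-\mathbb 1)$, with non-random $\theta$ and $\|\theta\|_2\le\alpha$. Proposition 3, Lemma 1 and (A3) show that, for $u\ge\ln N$,

$$\|M\|\le C\alpha\Big(\frac{\sqrt{k+u}}N+\frac{k+u}{N^2}\Big)\quad\text{with probability at least }1-e^{-u}. \tag{18}$$

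### C.2. The upper bounds (6)

Define

$$\delta=\|\Phi-\Phi_\sigma\|_\sigma+\|R-w\|+\|\widetilde R-w\|.$$

By (17), the estimate (18) applies to the first term with $(k,\alpha)=(N^2,1/N)$, and to the other two with $(k,\alpha)=(N,2/\sqrt N)$. So, for $u\ge N$,

$$\delta\le C\big(\sqrt u\,N^{-3/2}+uN^{-5/2}\big)\quad\text{with probability at least }1-e^{-u}. \tag{19}$$

Now $\widehat{\mathcal L}(x)=\widehat\Phi(x)-\frac12(Fx+xF^\dagger)$ with $F=\sigma^{-1/4}R\sigma^{1/4}$. The similarity by $\sigma^{1/4}$ can amplify a general matrix without bound. However, stationarity gives $R_{jk}=s_{jk}\widetilde R_{jk}$, and so

$$F-w=g\circ(\widetilde R-w),\qquad g(\omega)=\frac{e^{\omega/4}}{\cosh(\omega/2)}. \tag{20}$$

The function $g$ is a Schwartz function. By (A4), $\|\mathcal L-\mathcal L_\sigma\|_\sigma\le C\delta$. Taking $u=2N$ proves the first bound in (6).

The map $\Phi-\Phi_\sigma$, without the similarity, satisfies (18) with $(k,\alpha)=(N^2,2/N)$. The second bound in (6) now follows from $\|x\|_1\le\sqrt N\|x\|_2$ and $\|R-w\|\le C/N$. In both bounds, the failure probability can be made $e^{-C_1N}$ for any fixed $C_1$ by enlarging $C$.

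### C.3. The lower bound (7)

Let $P$ project orthogonally onto the Hermitian matrices that are supported on pairwise distinct $i,j,k,l$ and satisfy $X_{ij,kl}=-X_{lk,ji}$. Its rank is $n=N(N-1)(N-2)(N-3)/2$, and its range is orthogonal to all $A_k$.

For distinct indices, the $(ik,jl)$ element of $\widehat{\mathcal L}-\widehat{\mathcal L}^\dagger$ equals

$$N^{-1}\sqrt{s_{ij}s_{kl}}\,(X_{ij,kl}-X_{lk,ji}).$$

The corresponding element for $\mathcal L'$ vanishes, since a commutator does not contribute to it. Comparing the Hilbert–Schmidt and operator norms in dimension $N^2$ gives

$$\|\mathcal L-\mathcal L'\|_\sigma\ge s_{1N}\|PX\|_2/N^2 .$$

Apply (A1) to the joint law of $PY$ and $(\operatorname{Tr}A_kY)_k$ for an unconstrained Wishart matrix, and divide by $q_{\mathbb 1}(0)$. It follows that on $\Omega$ the vector $PY$ has density at most $C^{n+m}d^{-n/2}$. The volume of a ball then gives $\mathbb P(\|PY\|_2\le c\sqrt{nd})\le e^{-n}$.

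Also $\operatorname{Tr}Y\le2d^2$, except with probability $e^{-cd^2}$. Outside these two events $\|PX\|_2\ge cN$. Since $s_{1N}\ge\sqrt{p_N/p_1}$, this proves (7) and completes the proof of Theorem 1. ∎

### C.4. Proof of Theorem 2

The operators $\widehat{\mathcal L}$, $\widehat{\mathcal L}^\dagger$ and $D$ annihilate $\sqrt\sigma$, so we work on its orthogonal complement. Put $\Delta=\widehat{\mathcal L}+D$. By (17) and (20), every compression of $\Delta$ to a fixed subspace satisfies (18) with $\alpha=C/\sqrt N$.

Let $\Pi_n$ project onto the eigenvectors of $D$ with indices $2^n\le k<2^{n+1}$. Apply (18) with $u=2\sqrt N$ to each of the $O(\ln N)$ projections $\Pi_0+\dots+\Pi_n$, and use (6). With probability at least $1-e^{-\sqrt N}$, for all $n'\le n$,

$$\|\Pi_{n'}\Delta\Pi_n\|+\|\Pi_n\Delta\Pi_{n'}\|\le\frac CN\Big(N^{-1/4}+\min\{1,2^{n/2}N^{-1/2}\}\Big).$$

By Proposition 1, $D\ge2^{n/2}/(4N)$ on the range of $\Pi_n$. Therefore

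$$\epsilon:=\|D^{-1/2}\Delta D^{-1/2}\|\le C\sum_{n'\le n}2^{-(n+n')/4}\Big(N^{-1/4}+\min\{1,2^{n/2}N^{-1/2}\}\Big)\le CN^{-1/4}.$$

For a unit eigenvector $x$ with eigenvalue $\ell$, this gives $|\ell+\langle x,Dx\rangle|\le\epsilon\langle x,Dx\rangle$. The claim about eigenvalues follows.

Next let $y$ be a unit vector and $y_s=e^{s\widehat{\mathcal L}}y$. Since $\epsilon\le1/2$, we have $\frac d{ds}\|y_s\|_2^2\le-\|D^{1/2}y_s\|_2^2$. Hence $\int_0^\infty\|D^{1/2}y_s\|_2^2\,ds\le1$. The same bound holds for $x_s=e^{-sD}x$, with $x$ a unit vector. Duhamel's formula and the Cauchy–Schwarz inequality give

$$\big|\langle x,(e^{t\widehat{\mathcal L}}-e^{-tD})y\rangle\big|=\Big|\int_0^t\langle x_{t-s},\Delta y_s\rangle\,ds\Big|\le\epsilon .$$

This holds for every $t\ge0$. ∎

## Appendix D. Proof of Theorem 3

*The joint law.* Rescaling $K$ does not change the stationary state, so we may start from the Wishart density proportional to $e^{-\operatorname{Tr}K}$. For $K>0$, the generator is a sum of a Lindblad operator and a positive multiple of the depolarizing one. Its stationary state is therefore unique and faithful.

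The derivative of $\sigma\mapsto\mathcal L(\sigma)$ is the restriction of $\mathcal L$ to traceless Hermitian matrices. Its determinant $\det'\mathcal L$ is the product of the non-zero eigenvalues. By the coarea formula, the joint law of $(K,\sigma)$ is proportional to

$$e^{-\operatorname{Tr}K}\,\delta(\mathcal L(\sigma))\,|{\det}'\mathcal L|\,dK\,d\sigma. \tag{21}$$

Since $\det'\mathcal L$ is homogeneous in $K$, this identifies the conditional law.

*The Jacobian.* Put $J=|\det'\mathcal L|/\prod\gamma_k$. We show that, in the flat ensemble,

$$\mathbb EJ^2\le e^{CN},\qquad\mathbb EJ\ge e^{-CN}. \tag{22}$$

Let $\nu_k$ be the singular values of $\widehat{\mathcal L}$ on the complement of $\sqrt\sigma$, in increasing order. Then $J=\prod\nu_k/\gamma_k$ and $|\nu_k-\gamma_k|\le\|\Delta\|$. Proposition 1 gives $\sum\gamma_k^{-1}\le8N^2$, so $J\le e^{8N^2\|\Delta\|}$.

By (19), for each $u\ge N$ we have $16N^2\|\Delta\|\le CN+u/2$ with probability at least $1-e^{-u}$. Integrating this tail proves the first bound in (22).

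For the second bound, put $\kappa=1/(4N^4)$. The part of $\mathcal B_\sigma$ where $X\ge\kappa\mathbb 1$ is a homothetic copy of $\mathcal B_\sigma$ with ratio $1-\kappa$. It therefore has probability at least $3/4$.

On this event, $\mathcal L-\kappa\mathcal L_\sigma$ generates channels $\Psi$ that fix $\sigma$. They satisfy $\|\Psi\|_\sigma\le1$, because the completely positive map $\widehat\Psi^\dagger\widehat\Psi$ fixes $\sqrt\sigma>0$ and so has spectral radius one. Consequently $-\operatorname{Re}\langle x,\widehat{\mathcal L}x\rangle\ge\kappa\langle x,Dx\rangle$, and the min–max principle gives $\nu_k\ge\kappa\gamma_k$.

When (6) also holds, Proposition 1 gives $\nu_k/\gamma_k\ge1-C/\sqrt k$. Use this bound for $k\ge4C^2$, and the previous one for the finitely many smaller $k$. Then $J\ge e^{-CN}$ with probability at least $1/2$, which proves (22).

By (22) and the Cauchy–Schwarz inequality, an event of flat probability $q$ has conditional probability at most $e^{CN}\sqrt q$. The last sentence of Section C.2 now transfers (6), and hence (8), to the conditional law.

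*The density.* In (21) substitute $K_{ij,kl}=\sqrt{a_{ij}a_{kl}}\,Y_{ij,kl}$. The Jacobian is $\prod a_{ij}^d=\prod s_{ij}^d$. By (3), $\operatorname{Tr}K=\operatorname{Tr}Y$ on the support of the delta function. Thus

$$\mathcal P(\sigma)=q(0)\;\mathbb E(\tau/N)^m\;\mathbb EJ\;\prod_k\gamma_k\prod_{i,j}s_{ij}^d .$$

Here $\tau$ is a Gamma variable of shape $d^2-m$. The function $q$ is the density of the traceless Hermitian matrix with entries $\frac12(p_j+p_k)\operatorname{Tr}T_{jk}Y$, for an unconstrained Wishart matrix $Y$. The factors $\mathbb E(\tau/N)^m$, $\mathbb EJ$ and $\prod\gamma_k$ are all $e^{O(N^2\ln N)}$.

We estimate $q(0)$ by (A1). The covariance is $d$ times the Gram matrix of the matrices $\frac12(p_j+p_k)T_{jk}$, restricted to the traceless directions. Those with $j\ne k$ are orthogonal, and $1\le\|T_{jk}\|_2^2\le8N$.

The remaining block is the Laplacian from Lemma 1. Use the matrix-tree theorem, with trees rooted at $1$, together with $c_{1j}\ge p_j$, $c_{ij}\le2p_j$ and $p_1\ge1/N$. It shows that the product of the non-zero eigenvalues of this block is $e^{O(N\ln N)}\prod_jp_j^2$. Hence

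$$q(0)=e^{O(N^2\ln N)}\prod_{j,k}(p_j+p_k)^{-1},$$

which proves (10). ∎

## Appendix E. Proof of Theorem 4

It suffices to prove $\delta\le C/\sqrt r$, with $\delta$ as in Section C.2. Indeed, stationarity gives

$$i[H,\sigma]=\sigma^{1/2}(\widetilde R-w)\sigma^{1/2}-\tfrac12\{R-w,\sigma\},$$

so $\|[H,\sigma]\|_1\le\delta$.

Moreover, $\widehat{\mathcal L}(x)=\widehat\Phi(x)-\frac12(Fx+xF^\dagger)$, now with $F=\sigma^{-1/4}(R+2iH)\sigma^{1/4}$. The Hermitian part of $\sigma^{1/4}F\sigma^{-1/4}$ is $R$. By stationarity, that of $\sigma^{-1/4}F\sigma^{1/4}$ is $\widetilde R$. Adding these two relations gives

$$F+F^\dagger=g_1\circ(R+\widetilde R),\qquad g_1(\omega)=1/\cosh(\omega/4).$$

By (A4), the Hermitian part of $\widehat{\mathcal L}$ is within $C\delta$ of $\widehat{\mathcal L}_\sigma$.

By (3), the conditioned law does not change if we give the entries $(L_\alpha)_{ij}$ the variances $a_{ij}/(rN)$. We do so from now on.

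*The case $r=N^2$.* Here $X=Y/d$ in Proposition 3, with the constraints $T_{jk}$ for which $p_j=p_k$. Removing constraints can only decrease $m$ and $\lambda$. Hence (19) holds, and $\delta\le C/N$ with the required probability.

*Non-degenerate $\sigma$.* The only constraints are now (1), for $W_{ij}=\sum_\alpha|(L_\alpha)_{ij}|^2$. Split the jump operators into two groups of sizes $r_1,r_2\ge r/3$. The constraints read $S_1+S_2=0$, where $S_1,S_2\in\mathbb R^{N-1}$ are the contributions of the two groups.

Before conditioning, $S_1$ and $S_2$ are independent and centered, with covariances $r_1\Sigma$ and $r_2\Sigma$ for some $\Sigma>0$. They are linear images of independent Gamma variables of shape at least one, so they are log-concave.

The conditioned law of the first group has density $q_{S_2}(-S_1)/q_{S_1+S_2}(0)$ with respect to its Gaussian law. By (A1), this density is at most $C^N$. The same holds for the second group.

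Each matrix in the definition of $\delta$ is a sum of two contributions, one from each group. A contribution has the form $Q(M,M)-\mathbb EQ(M,M)$, with Gaussian expectation, where $Q(M,M')$ is one of

$$\sum M_\alpha\otimes\overline{M'_\alpha},\qquad\sum M_\alpha^\dagger M'_\alpha,\qquad\sum M_\alpha M_\alpha'^\dagger .$$

The matrices $M_\alpha$ are, respectively, $\sigma^{-1/4}L_\alpha\sigma^{1/4}$, $L_\alpha$ and $\sigma^{-1/2}L_\alpha\sigma^{1/2}$. Under the Gaussian law their entries are independent, with variances at most $2/(rN)$.

Add independent Gaussian entries to raise all variances to $2/(rN)$. By Jensen's inequality, this can only increase the moments of $\|Q-\mathbb EQ\|$. We may therefore take $M_\alpha=\sqrt{2/r}\,G_\alpha$, with $G_\alpha$ as in (A6). The first estimate in (A6) handles the last two forms.

For the tensor form we decouple, as in Pisier's work [21]. Let $G'$ be an independent copy of $G$. A rotation by $\pi/4$ shows that $Q(G,G)-Q(G',G')$ has the law of $Q(G,G')+Q(G',G)$. Jensen's inequality, followed by (A6) conditionally on $G'$, gives

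$$\mathbb E\|Q(G,G)-\mathbb EQ(G,G)\|^{2N}\le4^N\,\mathbb E\|Q(G,G')\|^{2N}\le(Cr)^N .$$

In all three cases, then, $\mathbb E\|Q(M,M)-\mathbb EQ(M,M)\|^{2N}\le(C/r)^N$. Conditioning multiplies this bound by at most $C^N$. Hence $\mathbb E\delta^{2N}\le(C/r)^N$ under the conditioned law, and Markov's inequality completes the proof. ∎
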